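# A Short Proof of Asymptotic Bayes Optimality in the $k$-Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the asymptotic Bayes optimality under sparsity (ABOS) of the chi-square test that Das and Sen proposed for portfolio selection. Their characterization of the optimal thresholds is false as printed: its conditions are necessary but not sufficient. We prove the exact characterization under their assumption alone, for any number of factors. The proof compares the Bayes oracle with the chi-square test and then dilates a ball, so it needs no distribution theory for the oracle statistic. With the threshold of Das and Sen, the test is always ABOS for one or two factors. It is ABOS for any number of factors if the prior precision matrix has bounded condition number, and it can fail otherwise. The same estimates give the correct forms of their theorems on the type II error and the Bayesian false discovery rate.

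## 1 Introduction

In a $k$-factor asset pricing model, an asset tracks the market when its intercept and loadings equal $(0,1,0,\dots,0)$. Das and Sen (2021) build a small portfolio by testing this hypothesis for every asset. The best possible rule, the Bayes oracle, uses a statistic that depends on the unknown prior. They replace it by a chi-square statistic $\tilde S$. Their main result (Theorem 2) says that the test $\tilde S>c^2$ asymptotically attains the risk of the oracle if and only if
$$c\to\infty\quad\text{and}\quad uc^2\to C.\tag{1.1}$$
Here $u$ is a noise-to-signal ratio and $C$ is a constant, both defined below.

The closest earlier work is Bogdan et al. (2011), who introduced ABOS and characterized the optimal thresholds when each hypothesis concerns one mean (their Theorem 3.2). They start from asymptotic formulas for both error probabilities of the oracle. Their Remark 3.1 observes that the type II error determines the optimal risk and barely reacts to the threshold, whereas the type I error reacts strongly. Our proof uses this observation. Frommlet et al. (2010) treat non-normal effects, while Roy and Bhandari (2022) and Ghosh and Chakrabarti (2026) treat dependent statistics. These extensions also concern scalar hypotheses.

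The argument of Das and Sen for vector hypotheses has two gaps. It discards the type I error because that error tends to zero, although its weight in the risk tends to infinity. It also gives a weighted sum of chi-square variables a chi-square limit, which requires asymptotically equal weights. The printed statement cannot be proved, because there are counterexamples. We know of no earlier correct proof for vector hypotheses.

We add nothing to their assumption. We prove that (1.1) is necessary, and we find the one further condition that makes it necessary and sufficient. The simplification is that the errors of the oracle are never computed. Its statistic is at most $\tilde S$, which bounds its risk from below, and its optimality bounds its risk from above. The only other tools are the tail of a chi-square variable and elementary comparisons of Gaussian integrals. In dimension one the same proof gives Theorem 3.2 of Bogdan et al. (2011).

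Section 2 sets up the model and the comparison. Section 3 proves the optimality results. Section 4 gives the counterexamples, and Section 5 is a discussion. Unequal variances are treated in the Appendix.

## 2 Methodology

### 2.1 The Bayes oracle

Let $d=k+1$, and let $X$ be a fixed $n\times d$ matrix of rank $d$. Each of $P$ assets has excess returns $r=X\theta+\epsilon$, where $\epsilon\sim N_n(0,\sigma^2I)$. With probability $1-p$ the null hypothesis $H_0:\theta=\mu_0$ holds. With probability $p$ the alternative $H_A:\theta\sim N_d(\mu_0,\Lambda_0^{-1})$ holds. Until the Appendix, $\sigma$ is common to all assets and we omit the asset index.

Errors of type I and II cost $\delta_0$ and $\delta_A$, and losses add over assets. Put $f=(1-p)/p$ and $\delta=\delta_0/\delta_A$. In units of $Pp\delta_A$, the risk of a test is
$$R=f\delta\,\Pr\nolimits_0(\text{reject})+\Pr\nolimits_A(\text{accept}).$$

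Define
$$y=\frac{r-X\mu_0}{\sigma},\qquad Q=X(X^TX+\sigma^2\Lambda_0)^{-1}X^T,$$
$$S=y^TQy,\qquad \tilde S=y^TX(X^TX)^{-1}X^Ty.$$
The vector $y$ is centred normal. Its covariance is $I$ under $H_0$ and $I+X(\sigma^2\Lambda_0)^{-1}X^T=(I-Q)^{-1}$ under $H_A$.

Write the non-zero eigenvalues of $Q$ as $1-a_j$, with $0<a_1\le\dots\le a_d<1$. Explicitly, $a_j=\kappa_j/(1+\kappa_j)$, where the $\kappa_j$ are the eigenvalues of $\sigma^2(X^TX)^{-1}\Lambda_0$. Let $Z_1,\dots,Z_d$ be the coordinates of $y$ along corresponding orthonormal eigenvectors of $Q$. These eigenvectors span the column space of $X$, so
$$S=\sum_j(1-a_j)Z_j^2\ \le\ \sum_jZ_j^2=\tilde S.$$
The $Z_j$ are independent, with law $N(0,1)$ under $H_0$ and $N(0,1/a_j)$ under $H_A$. Set
$$u=(a_1\cdots a_d)^{1/d},\qquad v=u^{-d}f^2\delta^2,\qquad L=\log v,$$
so that $f\delta=u^{d/2}e^{L/2}$.

The likelihood ratio is $u^{d/2}e^{S/2}$. The risk is minimized by rejecting when this ratio is at least $f\delta$, that is, when $S\ge L$. This rule is the *Bayes oracle*. We write $t_1,t_2$ for its error probabilities and $R_{\rm opt}$ for its risk.

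### 2.2 Comparison with the chi-square test

The test $\tilde S>s$ has risk $F(s)+G(s)$, where
$$F(s)=\Pr\nolimits_A(|Z|^2\le s),\qquad G(s)=f\delta\,\Pr(\chi^2_d>s).$$
The function $F$ increases and $G$ decreases. Since $S\le\tilde S$ and the oracle minimizes the risk,
$$F(L)\ \le\ t_2\ \le\ R_{\rm opt}\ \le\ F(s)+G(s)\qquad\text{for every }s>0.\tag{2.1}$$

## 3 Asymptotic Optimality

The parameters $p,\Lambda_0,\sigma,\delta$ and the thresholds now depend on an index $t\to\infty$, which we suppress. For positive sequences, $x\sim y$ means $x/y\to1$, and $x\asymp y$ means that $x/y$ is bounded away from $0$ and $\infty$. We use the assumption of Das and Sen.

**Assumption (A):** $p\to0$, $\ \sigma^2\Lambda_0\to0$, $\ L\to\infty$, and $uL\to C\in(0,\infty)$.

Put
$$w=\prod_{j=1}^d\min\bigl(1,\sqrt{a_jL}\bigr).$$
If $a_d/a_1$ is bounded, then every $a_jL\asymp uL\asymp1$, so $w\asymp1$.

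**Lemma 1.** *Under Assumption (A), for any positive sequence $s$:*

1. *If $s\sim L$, then $G(s)\asymp L^{-1}e^{(L-s)/2}$.*
2. *$F(L)\asymp w$, and eventually $w\ge u^{d/2}\asymp L^{-d/2}$.*
3. *$F(s)\sim F(L)$ if and only if $s\sim L$.*

*Proof.* (1) By l'Hôpital's rule,
$$\Pr(\chi^2_d>s)\sim\frac{(s/2)^{d/2-1}e^{-s/2}}{\Gamma(d/2)}\qquad(s\to\infty).\tag{3.1}$$
Multiply by $f\delta=u^{d/2}e^{L/2}$ and use $us\to C$.

(2) The ball $|z|^2\le L$ lies between the centred cubes of half-sides $\sqrt{L/d}$ and $\sqrt L$. Under $H_A$ both cubes have probability of order $w$, because $\Pr(|N(0,1)|\le x)\asymp\min(1,x)$ uniformly in $x>0$. Once $L\ge1$, the $j$th factor of $w$ is at least $\sqrt{a_j}$.

(3) We claim that for all $x>0$ and $\tau>1$,
$$1+(\sqrt\tau-1)e^{-\tau ux/2}\ \le\ \frac{F(\tau x)}{F(x)}\ \le\ \tau^{d/2}.\tag{3.2}$$
Let $g$ be the density of $Z$ under $H_A$. The upper bound follows from the substitution $z\mapsto\sqrt\tau z$, since $g(\sqrt\tau z)\le g(z)$.

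For the lower bound, take a chord of the ball $|z|^2\le x$ parallel to the first axis, and stretch it by $\sqrt\tau$ about its midpoint. The added part lies in the shell $x<|z|^2\le\tau x$ and is $\sqrt\tau-1$ times as long as the chord. On this part, $g$ is at least $e^{-a_1\tau x/2}\ge e^{-\tau ux/2}$ times its maximum on the chord. Integrating over the chords proves (3.2).

If $s\sim L$, the upper bound and monotonicity give $F(s)\sim F(L)$. Otherwise there is a fixed $\tau>1$ with $s\ge\tau L$ or $s\le L/\tau$ along a subsequence. As $uL$ is bounded, the lower bound at $x=L$ or $x=L/\tau$ keeps $F(s)/F(L)$ away from $1$ along that subsequence. ∎

**Theorem 1.** *Under Assumption (A), $t_1\to0$ and $R_{\rm opt}\sim t_2\sim F(L)$.*

*Proof.* Since $S\le\tilde S$, we have $t_1\le\Pr(\chi^2_d\ge L)\to0$. Take $s=L+\sqrt L$ in (2.1). Lemma 1 gives $F(s)\sim F(L)$ and $G(s)=O(e^{-\sqrt L/2})=o(F(L))$. ∎

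**Definition 1** (Bogdan et al., 2011)**.** A sequence of tests is ABOS if its risk satisfies $R\sim R_{\rm opt}$.

We now prove the main theorem.

**Theorem 2.** *Under Assumption (A), consider the test that rejects $H_0$ when $\tilde S>c^2$, for any sequence $c>0$.*

*(a) Condition (1.1) holds if and only if the type I error tends to $0$ and the type II error is asymptotic to $t_2$.*

*(b) The test is ABOS if and only if (1.1) holds and*
$$c^2-L+2\log(Lw)\to\infty.\tag{3.3}$$

*Proof.* Put $s=c^2$. By Assumption (A), condition (1.1) says exactly that $s\sim L$. The two errors are $\Pr(\chi^2_d>s)$ and $F(s)$, so (a) follows from Lemma 1(3) and Theorem 1.

By Theorem 1, the test is ABOS if and only if $\{F(s)+G(s)\}/F(L)\to1$. Suppose this holds. Then $G(s)$ is bounded, whereas $G(L-\sqrt L)\to\infty$ by Lemma 1(1). Hence eventually $s>L-\sqrt L$, and $\liminf F(s)/F(L)\ge1$ by Lemma 1(3). It follows that
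$$F(s)/F(L)\to1\quad\text{and}\quad G(s)/F(L)\to0.\tag{3.4}$$
Conversely, (3.4) implies ABOS by addition.

By Lemma 1, the first limit in (3.4) means $s\sim L$. Given this, the second means $e^{(L-s)/2}/(Lw)\to0$, which is (3.3). ∎

**Remark 1.** When $w\asymp1$, the conditions read $c^2=\log v+z$, with $z=o(\log v)$ and $z+2\log\log v\to\infty$. The proof is valid for $d=1$, where $w\asymp1$ always holds. This is Theorem 3.2 of Bogdan et al. (2011), whose $\log v$ differs from ours by $o(1)$.

Das and Sen propose to use $\tilde S$ with the threshold $L$ of the oracle.

**Corollary 1.** *Under Assumption (A), the test $\tilde S>L$ is ABOS if and only if $Lw\to\infty$. This always holds for $k=1$ and $k=2$. It holds for every $k$ if $\Lambda_0$ has bounded condition number.*

*Proof.* The equivalence is Theorem 2(b) with $c^2=L$. If $\Lambda_0$ has bounded condition number, then $a_d/a_1\le\kappa_d/\kappa_1$ is bounded, and $w\asymp1$. In general,
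$$w=\frac{(uL)^{d/2}}{\prod_j\max(1,\sqrt{a_jL})}.$$
The first factor of the denominator is bounded, since $a_1\le u$. Each of the other $k$ factors is $o(\sqrt L)$, since $\sigma^2\Lambda_0\to0$ gives $a_d\to0$. Thus $L^{k/2}w\to\infty$, which settles $k=1,2$. ∎

Theorem 1 of Das and Sen asserts that $t_2\to\Pr(\chi^2_d\le C)$. This value is always an asymptotic upper bound, so the power guarantee they draw from it is correct.

**Corollary 2.** *Under Assumption (A), $\limsup t_2\le\Pr(\chi^2_d\le C)$. Moreover, $t_2\to\Pr(\chi^2_d\le C)$ if and only if $a_d/a_1\to1$.*

*Proof.* By Theorem 1 we may replace $t_2$ by $F(L)$. This is the standard normal measure of the ellipsoid $E=\{x:\sum_jx_j^2/(a_jL)\le1\}$, which has the same volume as the ball $B=\{x:|x|^2\le uL\}$. We use the classical Neyman–Pearson exchange argument. The sets $B\setminus E$ and $E\setminus B$ have equal volume, and the density is larger on the first. So $F(L)\le\Pr(\chi^2_d\le uL)$, strictly unless $E=B$. This proves the bound.

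It suffices to check the second claim along subsequences on which each $a_jL$ has a limit $b_j\in[0,\infty]$. If $b_1=0$, then $F(L)\asymp w\to0$ and $a_d/a_1\ge u/a_1\to\infty$, so both sides of the equivalence fail. Otherwise the $b_j$ are positive and finite, with product $C^d$, and $F(L)$ tends to the measure of the limiting ellipsoid. By the same exchange argument, this measure equals $\Pr(\chi^2_d\le C)$ exactly when the $b_j$ are all equal. ∎

Finally, we express optimality through the Bayesian false discovery rate (BFDR) of Efron and Tibshirani (2002), namely $\alpha=\Pr(H_0\mid\text{reject})$. For the test $\tilde S>s$, Bayes' formula shows that the odds $r_\alpha=\alpha/(1-\alpha)$ satisfy
$$\frac{r_\alpha}{f}=\frac{\Pr(\chi^2_d>s)}{1-F(s)}.\tag{3.5}$$
The scalar case of the next result is Theorem 4.1 of Bogdan et al. (2011).

**Theorem 3.** *Under Assumption (A), a test $\tilde S>c^2$ with BFDR $\alpha$ is ABOS if and only if*
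$$2u\log(f/r_\alpha)\to C\quad\text{and}\quad\delta r_\alpha/w\to0.\tag{3.6}$$
*In that case*
$$c^2=2\log(f/r_\alpha)+(d-2)\log\log(f/r_\alpha)-2\log\{\Gamma(d/2)(1-t_2)\}+o(1).$$

*Proof.* Put $s=c^2$. Both sides of the equivalence force $s\to\infty$. For ABOS this follows from Theorem 2. Under (3.6) it follows from $\Pr(\chi^2_d>s)\le r_\alpha/f\to0$, where we used $u\to0$.

Assume then that $s\to\infty$. We have
$$1\ge1-F(s)\ge\Pr\nolimits_A(Z_1^2>s)\ge\Pr(\chi^2_1>us),$$
so $\log(1-F(s))=O(1+us)=o(s)$. Now (3.1) and (3.5) give $2\log(f/r_\alpha)\sim s$. The first condition of (3.6) is therefore equivalent to $s\sim L$.

When $s\sim L$, the last display gives $1-F(s)\asymp1$, and hence $G(s)=\delta r_\alpha(1-F(s))\asymp\delta r_\alpha$. So (3.6) is equivalent to (3.4), and thus to ABOS. For the expansion, take logarithms in (3.5) and use (3.1), $s/2\sim\log(f/r_\alpha)$ and $F(s)-t_2\to0$. ∎

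**Remark 2.** Since $u\to0$, the first condition of (3.6) is equivalent to the pair of conditions in Theorem 3 of Das and Sen. For $k=1$ and $a_2/a_1\to1$, our expansion reduces to theirs, $c^2=C+2\log(f/r_\alpha)+o(1)$.

## 4 Counterexamples

Three examples show that the changes to the printed statements are needed.

**Example 1: condition (1.1) is not sufficient.** Take any sequence satisfying Assumption (A), and let $c^2=L-\sqrt L$. Then (1.1) holds, but $R\ge G(c^2)\to\infty$ by Lemma 1(1). The rule that never rejects has risk $1$, so $R_{\rm opt}\le1$ and $R/R_{\rm opt}\to\infty$. This test also satisfies the first condition of (3.6). It therefore contradicts the sufficiency claims in both Theorems 2 and 3 of Das and Sen.

In the other two examples we prescribe $a_j\to0$ with $u=1/t$, and for large $t$ we take
$$\sigma=\delta=1,\qquad f=t^{-d/2}e^{Ct/2},\qquad \Lambda_0=(X^TX)^{1/2}\,\mathrm{diag}\Bigl(\frac{a_j}{1-a_j}\Bigr)(X^TX)^{1/2}.$$
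Then $L=Ct$ and Assumption (A) holds.

**Example 2: the type II error need not have the printed limit.** Let $k=1$, $a_1=t^{-3/2}$ and $a_2=t^{-1/2}$. Then $t_2\asymp w\asymp t^{-1/4}$. The limit is $0$, whereas the printed value is $1-e^{-C/2}$.

**Example 3: the oracle threshold can fail for every $k\ge3$.** Let $a_1=t^{-d}(\log t)^k$ and $a_2=\dots=a_d=1/\log t$. Then $Lw\asymp t^{1-k/2}(\log t)^{k/2}\to0$. For the test $\tilde S>L$,
$$\frac{R}{R_{\rm opt}}\ge\frac{G(L)}{R_{\rm opt}}\asymp\frac1{Lw}\to\infty.$$
So the printed Theorem 2 also fails if it is read as a statement about the single threshold $c^2=L$.

## 5 Discussion

We obtained the optimal thresholds from the comparison (2.1) and the estimates of Lemma 1. Working with ratios of probabilities avoids limit laws. It also covers sequences along which the optimal risk tends to zero or has no limit.

The practical conclusion of Das and Sen holds in the main cases of interest. Their test is ABOS for the one-factor capital asset pricing model, and for any $k$-factor model with a well-conditioned prior. Condition (1.1) matches the error probabilities of the oracle in the sense of Theorem 2(a). Matching its risk requires (3.3) as well, because the weight $f\delta$ of a false rejection diverges.

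## A Appendix

Let asset $i$ have variance $\sigma_i^2$, with corresponding quantities $a_{ji},u_i,L_i,w_i$. Suppose that Assumption (A) holds uniformly in $i\le P$. For fixed $P$, this just means that it holds for each asset. Section 3 then applies along every choice of assets $i=i(t)$. We show how to pass to the total risk.

From $L_i=2\log(f\delta)-d\log u_i$ and $u_iL_i\to C$ we get $L_i\sim2\log(f\delta)$. Hence $u_i\sim u_{i'}$ and $L_i-L_{i'}\to0$, uniformly in $i,i'$. Each $a_{ji}$ increases with $\sigma_i$, so the $d$ ratios $a_{ji}/a_{ji'}$ lie on the same side of $1$. Their product tends to $1$, so each of them does, and $w_i\sim w_{i'}$. Thus, for a given threshold, conditions (1.1) and (3.3) do not depend on which asset is used to state them.

The ratio of total risks is an average of the ratios $R_i/R_{{\rm opt},i}\ge1$, with weights proportional to $R_{{\rm opt},i}\asymp w_i$. This has three consequences.

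1. If the thresholds $c_i$ satisfy (1.1) and (3.3) uniformly, the largest ratio tends to $1$, and the rule is ABOS. Here $P$ may grow.
2. If a rule with a common threshold is ABOS, the smallest ratio tends to $1$, so the threshold satisfies (1.1) and (3.3). Again $P$ may grow.
3. If $P$ is fixed, the weights are bounded away from zero. A rule with asset-specific thresholds is then ABOS if and only if every $c_i$ satisfies (1.1) and (3.3).
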